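# The Price of Consistency in Online Square Packing with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online square packing, squares arrive one by one and must be placed in as few unit bins as possible. Durocher, Kamali and Zamani Nezhad gave an algorithm that uses predicted counts of five size classes and has consistency 1.78 and robustness at most 5.89. We ask how far the two guarantees can be improved together. For deterministic algorithms whose predictions describe the input through finitely many fixed size classes, we prove that consistency 1.78 forces robustness above 1.96. For the same algorithms, consistency 1.75 forces robustness above 2.10, which is worse than the ratio 2.0885 achievable without predictions. For algorithms that, like theirs, put large squares into placeholders of finitely many sizes, consistency 1.78 forces robustness above 2.91, even with randomization and arbitrary predictions. Finally, we give a placeholder algorithm that uses four counts and has consistency at most 16/9 and robustness below 3.88.

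## 1 Introduction

An instance of square packing is a collection of square items whose *sizes* (side lengths) lie in $(0,1]$. The items must be placed, axis-parallel and with disjoint interiors, in as few unit square bins as possible. We call an item *large* if its size exceeds $1/2$ and *medium* if its size lies in $(1/3,1/2]$.

An online algorithm sees the items of a sequence $\sigma$ in order and commits each to a bin before seeing the next. It has asymptotic competitive ratio at most $\rho$ if it uses at most
$$\rho\cdot \mathrm{Opt}(\sigma)+o(\mathrm{Opt}(\sigma))$$
bins, where $\mathrm{Opt}(\sigma)$ is the offline minimum. Epstein and Mualem [6] achieve ratio 2.0885. Blitz et al. [4] proved a lower bound of 1.68, and one of 2.02 for Harmonic-type algorithms. Balogh et al. [2] used an adaptive adversary to prove a lower bound of 1.7515 for all deterministic algorithms.

Advance information about the input leads to better guarantees. Kamali and López-Ortiz [9] obtained ratio 1.84 from logarithmically many bits of correct advice. A *prediction*, in contrast, may be wrong. Following [10], an algorithm is *$c$-consistent* if its ratio is at most $c$ whenever the prediction is correct. It is *$r$-robust* if its ratio is at most $r$ for every prediction, with a lower-order term independent of the prediction. The Reserve-and-Pack algorithm (Rap) of Durocher, Kamali and Zamani Nezhad [5] receives the numbers of items in five size classes. It is $1.779\overline{9}=1.78$-consistent and 5.89-robust.

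Lower bounds relating consistency to robustness are known for one-dimensional bin packing [1] and bin covering [3] with discrete sizes. For squares, [5] bounds the robustness of one algorithm, that of [9], from below. This leaves open whether good consistency must be paid for with robustness.

### 1.1 Contribution

We prove lower bounds for two families of algorithms, both of which contain Rap.

The first family restricts the prediction. Fix any partition of $(0,1]$ into finitely many intervals, called classes. A *class prediction* is any function of the sequence of classes of the input items. It may give the count of every class, or even the class of every item in order of arrival.

The second family restricts the packing. A *placeholder algorithm* has a fixed finite set $P\subset(1/2,1]$ of placeholder sizes. In its packings, every large item lies in an axis-parallel square that has size in $P$, is contained in the bin, and overlaps no other item.

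- Every deterministic algorithm with class predictions obeys a piecewise linear trade-off (Theorem 6). Consistency 1.78 forces robustness above 1.96. Consistency 1.75 forces robustness above 2.10, so such an algorithm must be less robust than the prediction-free algorithm of [6].

- Every placeholder algorithm obeys a stronger trade-off, even if it is randomized and its prediction is the entire input (Theorem 7). Consistency 1.78 forces robustness above 2.91, and even consistency 1.87 forces robustness above 2.14.

- There is a deterministic placeholder algorithm that uses four class counts, is $16/9$-consistent, and is $349/90$-robust (Theorems 10 and 11). Since $16/9<1.78$ and $349/90<3.88$, it improves both guarantees of Rap.

At the consistency of Rap, the best robustness of a placeholder algorithm therefore lies between 2.91 and 3.88. Table 1 lists further values. None of the proofs needs a computer.

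| Consistency | 1.78 | 1.75 | 1.70 | 1.65 | 1.60 |
|---|---|---|---|---|---|
| Deterministic, class predictions | 1.96 | 2.10 | 2.37 | 2.76 | 3.17 |
| Placeholders, any predictions | 2.91 | 3.17 | impossible | impossible | impossible |

*Table 1: Lower bounds on robustness.*

We borrow several ideas. Stopping a predicted input early is the usual route to a trade-off [1, 3]. Batches of increasing size, analyzed by weights, come from [4, 11]. The adaptive medium items and matching large items of Section 3 are due to Balogh et al. [2]. Inputs that exploit the rounding of large and medium items appear in the Harmonic-type bound of [4]. Our construction joins these to a prefix built around items just above $1/6$. A bin holds 25 such items, but only 9 if it keeps room for a square of size $2/3$.

## 2 The Adversarial Prefix

Both lower bounds use an input with six phases. Phases 1–4 form the *prefix*, Phase 5 consists of medium items, and Phase 6 consists of large items. The prediction is correct for the whole input, but the adversary may stop after any phase of the prefix.

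We bound the contents of a bin with the following form of the dual feasible function method of Fekete and Schepers [8].

**Lemma 1** *Give each square $q$ in a packed bin a number $u(q)\ge0$. Suppose that every subset of these squares with total size at most 1 has total $u$-value at most $m$. Then $\sum_q u(q)^2\le m^2$.*

**Proof.** Let $X(q)$ be the maximum of $u(q_1)+\dots+u(q_k)$ over all sequences $q_1,\dots,q_k,q$, with $k\ge0$, in which each square lies entirely to the left of the next. Such a sequence has total size at most 1, so $X(q)+u(q)\le m$. If $p$ lies to the left of $q$, then $X(p)+u(p)\le X(q)$. Define $Y(q)$ in the same way vertically.

Any two packed squares are separated horizontally or vertically. Hence the squares of size $u(q)$ with lower left corners $(X(q),Y(q))$ have disjoint interiors and lie in $[0,m]^2$. Comparing areas proves the claim. □

**Items.** Let $0<\varepsilon\le10^{-6}$, and let $K$ be a large multiple of 25. The prefix is given in Table 2 in terms of a triple $(h,a,b)$ of positive numbers. We write $\sigma_j$ for the input up to the end of Phase $j$, and $\sigma$ for the whole input.

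| Phase $j$ | Size $s_j$ | Number of items | $u$ | $m_j$ | $\lambda_j=m_j^2-m_{j+1}^2$ |
|---|---|---|---|---|---|
| 1 | $1/157+\varepsilon$ | $25bK$ | $1/12$ | 13 | 25 |
| 2 | $1/13+\varepsilon$ | $bK$ | 1 | 12 | 23 |
| 3 | $1/12+\varepsilon$ | $aK$ | 1 | 11 | 21 |
| 4 | $1/6+2\varepsilon$ | $hK$ | 2 | 10 | 36 |
| 5 | medium | specified later | 4 | 8 | |

*Table 2: The first five phases.*

The *weight* of a prefix item is $u^2$. The prefix has total weight $WK$, where
$$W=4h+a+\tfrac{169}{144}\,b .$$

**Online Bins.** A bin $B$ of the algorithm has *level* $j\le5$ if its first item comes from Phase $j$. Let $w(B)$ be the weight of its prefix items and $t(B)$ its number of medium items. We call a bin of level $j$ *light* if $w(B)+64\le m_j^2$.

**Lemma 2** *Let $B$ be a bin of level $j\le 5$.*

*(a) $w(B)+16\,t(B)\le m_j^2$.*

*(b) If the prefix items of $B$ fit in one bin with a square of size greater than $2/3-\varepsilon$, then $B$ is light.*

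**Proof.** For $j=5$, both claims follow from $w(B)=0$ and $t(B)\le4$. For $j\le4$ we use Lemma 1. In (a) we apply it to the prefix and medium items of $B$. In (b) we apply it to the prefix items and the extra square, which gets $u=8$. In either case, take a subset of total size at most 1, and let $U$ be its total $u$-value. We show that $U\le m_j$.

- For $j=1$, each value $12u$ is an integer smaller than 157 times the size of its square. Hence $12U\le156$.
- For $j=2$, each value $u$ is an integer smaller than 13 times the size. Hence $U\le12$.
- For $j=3$, consider $u-12\cdot\text{size}$. This is at most $-12\varepsilon$ for items of Phases 3 and 4, negative for medium items, and less than $12\varepsilon$ for the extra square. So $U<12$, unless the subset is the extra square alone, in which case $U=8$. As $U$ is an integer, $U\le11$.
- For $j=4$, the same argument applies and $U$ is even. Hence $U\le10$. □

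Let $A_j$ be the number of bins used after Phase $j$, let $A$ be the final number, and let $n$ be the number of large items. Define the *price* $\pi(B)$ of a bin of level $j$ to be $m_j^2-64$ if it receives a large item, and $m_j^2$ otherwise. Then
$$\sum_{j=1}^4\lambda_jA_j+64(A-n)=\sum_B\pi(B), \tag{1}$$
where $B$ ranges over the bins of levels 1–5. Indeed, a bin of level $j$ contributes $m_j^2-64$ to the first sum, and $A-n$ counts the bins without a large item.

**Offline Bins.** Put $e=1/12+\varepsilon$. A *cell* is a rectangle with both sides at least $1/12-11\varepsilon$. A cell is *full* if it is an $e\times e$ square, and a *block* is a $2\times2$ array of full cells. An item of Phase 4 fits in a block, and an item of Phase 3 fits in a full cell.

We group the items of Phases 1 and 2 into $bK$ *parcels*, each with one item of Phase 2 and 25 items of Phase 1. Since $12s_1\le s_2$, a parcel fits in a square of size $s_1+s_2$: put the bigger item in a corner, with rows of 13 and 12 smaller items along its two free sides. Moreover,
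$$s_1+s_2=\tfrac1{12}-\tfrac1{24492}+2\varepsilon\le\tfrac1{12}-11\varepsilon ,$$
so a parcel fits in any cell.

We say that free space has *capacity* $(x,y,z)$ if it contains $z$ disjoint cells, of which $y$ are full, and the full cells include $x$ disjoint blocks. By placing Phase 4 first, then Phase 3, and then the parcels, we can pack the prefix in this space whenever
$$hK\le x,\qquad (4h+a)K\le y,\qquad (4h+a+b)K\le z. \tag{2}$$

Call the triple $(h,a,b)$ *balanced* if $44h\le25(a+b)$ and $23(4h+a)\le121b$.

**Lemma 3** *For a balanced triple, $\sum_{j=1}^4\lambda_j\mathrm{Opt}(\sigma_j)\le SK+O(1)$, where*
$$S=h+\frac{57a+80b}{144}+\frac{625\,b}{156^2}.$$

**Proof.** Divide an empty bin into 11 columns of width $e$ and one of width $1-11e=1/12-11\varepsilon$, and likewise into rows. This *standard grid* has capacity $(25,121,144)$. The two balance conditions imply that $\lceil(4h+a+b)K/144\rceil$ such bins satisfy (2), so they hold $\sigma_4$.

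Since $23a\le121b$, the same argument packs $\sigma_3$ in $\lceil(a+b)K/144\rceil$ bins. It also packs $\sigma_2$ in $\lceil bK/144\rceil$ bins. Finally, $156s_1\le1$, so $\sigma_1$ fits in $\lceil25bK/156^2\rceil$ bins. Multiplying these four bounds by 36, 21, 23 and 25, respectively, and adding them gives the claim. □

We use the four triples in Table 3. All are balanced, the last two with equality in both conditions.

| Row | $(h,a,b)$ | $W$ is at least | $S$ is at most |
|---|---|---|---|
| 1 | $(21,57,67)$ | 219.631 | 82.506 |
| 2 | $(21,57,27)$ | 172.687 | 59.256 |
| 3 | $\frac{21}{25}(25,21,23)$ | 124.314 | 39.213 |
| 4 | $\frac{4}{25}(25,21,23)$ | 23.678 | 7.469 |

*Table 3: Parameters of the prefix.*

## 3 Trade-off for Class Predictions

**Overview.** Fix a deterministic algorithm with class predictions, and take a prefix from one of the first three rows of Table 3. The prefix is followed by $16K$ medium items with sizes in $(1/3,1/3+\varepsilon)$, and then by $4K$ large items with sizes in $(2/3-\varepsilon,2/3)$.

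We choose $\varepsilon$ so small that each of these two intervals lies within one class. The correct prediction for $\sigma$ is then fixed before any item arrives, although the exact sizes will depend on the algorithm. We give the algorithm this prediction.

**Medium and Large Items.** The adversary maintains an open interval $I$, initially $(1/3,1/3+\varepsilon)$. The size of each medium item is the midpoint of the current $I$. If the algorithm makes the item the first medium item of a light bin, the item is *marked* and $I$ shrinks to its lower half. This includes the case of a new bin, since bins of level 5 are light. Otherwise, $I$ shrinks to its upper half.

Let $g$ be the midpoint of the final interval. Marked items are larger than $g$, and unmarked medium items are smaller than $g$. All large items have size $1-g$. Two squares whose sizes sum to more than 1 cannot share a bin, so no large item can join a marked item.

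For a light bin with $t(B)\ge1$, let $v(B)=4-t(B)$. For every other bin, let $v(B)=0$. Put $V=\sum_Bv(B)$.

**Lemma 4** $\mathrm{Opt}(\sigma)\le5K+V/16+1$.

**Proof.** Each light bin with $t(B)\ge1$ has one marked item and satisfies $t(B)+v(B)=4$. Hence at most $(16K+V)/4=4K+V/4$ items are marked. We use three kinds of bins.

There are $4K$ bins of the first kind. Each has a large item at $[0,1-g]^2$ and three slots for unmarked medium items:
$$[0,g]\times[1-g,1],\qquad [g,2g]\times[1-g,1],\qquad [1-g,1]\times[0,g].$$
The rectangle $[2g,1]\times[g,1]$ remains free. Cut from it three columns of width $e$ and seven rows of height $e$. The remaining column has width at least $1/12-5\varepsilon$, and the remaining row has height at least $1/12-8\varepsilon$. The rectangle therefore has capacity $(3,21,32)$.

There are $K$ bins of the second kind. Each uses an $8\times8$ corner of full cells of the standard grid for any four medium items. The rest has capacity $(9,57,80)$.

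Together these bins have capacity $(21K,141K,208K)$, so the prefix fits by (2). After we put as many unmarked items as possible in the $12K$ slots of the first kind, at most $4K+V/4$ medium items remain. The bins of the second kind take $4K$ of them. The rest go, four to a bin, into at most $\lceil V/16\rceil$ bins of a third kind. □

**Lemma 5** $\sum_{j=1}^4\lambda_jA_j+64A\ge(W+512)K+16V$.

**Proof.** We claim that every bin $B$ of level $j\le5$ satisfies
$$\pi(B)\ge w(B)+16\,t(B)+16\,v(B).$$

Suppose that $B$ receives a large item. It is light by Lemma 2(b). It has no medium item, because its first one would be marked. Thus $t(B)=v(B)=0$ and $\pi(B)=m_j^2-64\ge w(B)$.

Otherwise, $\pi(B)=m_j^2$. If $B$ is light and $t(B)\ge1$, the right-hand side equals $w(B)+64$, which is at most $m_j^2$. In the remaining case, $v(B)=0$ and Lemma 2(a) applies.

Summing over the bins gives $\sum_B\pi(B)\ge WK+256K+16V$. The lemma follows from (1) with $n=4K$. □

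**Wrapping up.** We now apply robustness to the four prefixes and consistency to the whole input.

**Theorem 6** *If a deterministic algorithm with class predictions is $c$-consistent and $r$-robust, then*
$$\begin{aligned}
320c+82.506\,r&\ge731.631,\\
320c+59.256\,r&\ge684.687,\\
320c+39.213\,r&\ge636.314 .
\end{aligned}$$
*In particular, $c\le1.78$ implies $r>1.96$, and $c\le1.75$ implies $r>2.10$.*

**Proof.** The inequalities are trivial for $c>4$, so assume $c\le4$. On input $\sigma_j$, with the prediction for $\sigma$, the algorithm uses $A_j$ bins. Hence $A_j\le r\,\mathrm{Opt}(\sigma_j)+o(K)$. On $\sigma$ the prediction is correct, so $A\le c\,\mathrm{Opt}(\sigma)+o(K)$. Lemmas 3, 4 and 5 give
$$(W+512)K+16V\le rSK+320cK+4cV+o(K).$$
Since $4cV\le16V$, we may drop both terms in $V$. Dividing by $K$ and letting $K$ grow yields $320c+Sr\ge512+W$. The first three rows of Table 3 give the three inequalities. The two special cases follow from the first and second inequality, respectively. □

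The proof uses only which items share a bin. It therefore also covers algorithms that may rearrange items inside a bin.

## 4 Trade-off for Placeholder Algorithms

A placeholder algorithm treats an item just below $2/3$ as if its size were at least $2/3$. The adversary then has no need to adapt or to conceal any size, and the offline packing needs no separate bins for medium items.

**Theorem 7** *If a placeholder algorithm with predictions of any kind is $c$-consistent and $r$-robust, then $c\ge7/4$ and*
$$64c+7.469\,r\ge135.678 .$$
*In particular, $c\le1.78$ implies $r>2.91$, and $c\le1.87$ implies $r>2.14$. The same holds for randomized placeholder algorithms, with costs measured in expectation.*

**Proof.** Choose $\varepsilon$ so that $P$ contains no point of $[2/3-4\varepsilon,\,2/3)$. Take the prefix from the last row of Table 3. Follow it with $3K$ medium items of size $4e=1/3+4\varepsilon$ and $K$ large items of size $1-4e$. This input $\sigma$ is fixed in advance, and we give the algorithm its correct prediction.

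We first show that $\mathrm{Opt}(\sigma)\le K$. In each of $K$ bins, put a large item in one corner and a medium item in each of the other three. Two rectangles with sides $4e$ and $1-8e$ remain free. Cut the side of length $4e$ into four equal parts, and the other side into parts $e,e,e,1-11e$. Each rectangle then has capacity $(2,12,16)$. The total capacity is $(4K,24K,32K)$, so the prefix fits by (2).

In the algorithm's packing, every large item has a placeholder of size at least $2/3$. Its bin therefore contains no medium item. This gives $A\ge K+3K/4$, and hence $c\ge7/4$.

A bin of level at most 5 that receives a large item is light, by Lemma 2(b) applied to the placeholder. Together with Lemma 2(a) for the other bins, this shows that $\pi(B)\ge w(B)+16\,t(B)$ for all bins of levels 1–5. By (1) with $n=K$,
$$\sum_{j=1}^4\lambda_jA_j+64A\ge WK+48K+64K .$$
This holds for every outcome of the random choices, so it also holds in expectation. By robustness, consistency and Lemma 3, the expected left-hand side is at most $rSK+64cK+o(K)$. Thus $64c+Sr\ge112+W$, and Table 3 completes the proof. □

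## 5 Selective Reserve (SR) Algorithm

Our algorithm, Selective Reserve (Sr), keeps the architecture of Rap [5], with placeholders for predicted items and containers for smaller ones. It uses different class boundaries, and it keeps a class out of a reserved bin when that class would fill the bin poorly.

**Item Classification.** The classes are listed in Table 4. The prediction gives the numbers of items in $L_1$, $L_2$, $L_3$ and $M_1$. Items of size in $(1/24,1/3]$ are *small*. Classes 3, 6 and 7 are called *restricted*.

| Class | Interval | Class | Interval |
|---|---|---|---|
| $L_1$ | $(1/2,9/16]$ | $M_2$ | $(3/8,1/2]$ |
| $L_2$ | $(9/16,2/3]$ | $i=3$ or $5\le i\le 23$ | $(1/(i+1),1/i]$ |
| $L_3$ | $(2/3,3/4]$ | 4a | $(7/32,1/4]$ |
| $L_4$ | $(3/4,1]$ | 4b | $(1/5,7/32]$ |
| $M_1$ | $(1/3,3/8]$ | tiny | $(0,1/24]$ |

*Table 4: The classes of Sr.*

**Preprocessing.** For each predicted item of $L_1$, $L_2$ or $L_3$, Sr sets aside a bin with a corner placeholder of size $9/16$, $2/3$ or $3/4$, respectively. For every four predicted items of $M_1$, rounding up, it sets aside a bin with four placeholders of size $3/8$ that form a corner square.

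We call these bins *hosts*. A host costs nothing until it receives an item. Its free space is an L-shaped margin of width $\mu$. Hosts for $L_1$ and $L_2$ are *wide*, with $\mu=7/16$ and $\mu=1/3$, respectively. The others are *narrow*, with $\mu=1/4$.

**Online Packing.** A large or medium item takes a free placeholder of its class, and the hosts for $M_1$ are filled one at a time. Large and medium items with no placeholder go into separate bins. Each such bin receives only one large item, or only up to four medium items of one class.

A small item takes an empty container of its class. Tiny items share containers of size $1/4$, which serve as the bins of the following algorithm, scaled by $1/4$ and with $M=6$.

**Lemma 8** [7] *For each integer $M\ge2$, squares of size at most $1/M$ can be packed online so that all but a constant number of bins have occupied area at least $(M^2-1)/(M+1)^2$.*

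When a class needs a container and has no unused one, Sr creates a *set* of containers in one bin. Each bin receives at most one set.

1. An unrestricted class (including the tiny class) takes a narrow host without containers, if there is one.
2. Otherwise, the class takes a wide host without containers, if there is one.
3. Otherwise, it opens a new bin, called a *pure* bin.

For class $i$, the containers are squares of the $i\times i$ grid on the bin. Classes 4a, 4b and tiny use $i=4$. A pure bin has all $i^2$ containers. A host has the $k=\lfloor\mu i\rfloor$ rows and $k$ columns farthest from its placeholders, which gives $k(2i-k)$ containers. This is the L-shape tiling of [5, 9].

There is one exception. In a host for $L_1$, class 4b gets 12 containers of size $7/32$. They form the two outer rows and columns of a $4\times4$ array placed in the corner opposite the placeholder.

## 6 Consistency and Robustness Analysis

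**Overview.** Throughout this section we disregard a number of bins bounded by an absolute constant. These are the bin with the last set of each class, the bins with a tiny container excepted in Lemma 8, and the at most three bins with between one and three medium items.

**Lemma 9** *The items in a set of containers have total area at least*

*(a) $9/16$ in a pure bin;*

*(b) $5/16$ in a host for $L_1$;*

*(c) $1/4$ in any host if the class is 5, and $5/18$ in any host for every other class.*

**Proof.** By Lemma 8, at least $5/7$ of each tiny container is occupied. Tiny items thus cover $5/7$ of a pure bin and $7\cdot\frac1{16}\cdot\frac57=\frac5{16}$ of a host. Any other pure bin has occupied area at least $i^2/(i+1)^2\ge9/16$.

For hosts and classes up to 11, multiply the number of containers by the lower bound on the area of an item. This gives the following bounds.

| Class | 3 | 4a | 4b | 5 | 6 | 7 | 8–11 |
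|---|---|---|---|---|---|---|---|
| Any permitted host | 5/16 | 343/1024 | 7/25 | 9/36 | 20/49 | 24/64 | 40/144 |
| Host for $L_1$ | 5/16 | 343/1024 | 12/25 | 16/36 | 20/49 | 33/64 | 57/144 |

The last column uses $k\ge2$ and $k\ge3$, respectively, and the fact that $k(2i-k)/(i+1)^2$ decreases in $i$ for $i\ge k+1$.

For $i\ge12$, every host has at least $k=\lfloor i/4\rfloor\ge3$ rows. Since $i\le4k+3$, the area is at least $k(7k+6)/(16(k+1)^2)$. This is at least $5/16$, because $2k^2-4k-5\ge0$ for $k\ge3$. □

**Theorem 10** *Sr is $16/9$-consistent.*

**Proof.** With a correct prediction, every host receives its large item or its four medium items. We distinguish three cases. The first and last follow the corresponding arguments in [5].

*Case I: There is no pure bin.* Give weight 1 to large items and $1/4$ to medium items. Every bin of Sr has weight at least 1. Any bin holds at most four items larger than $1/3$, at most one of them large, so it has weight at most $7/4<16/9$.

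*Case II: There is a pure bin, and some narrow host never receives containers.* All items of unrestricted small classes and all tiny items then lie in narrow hosts. Since a pure bin was opened, every wide host has containers. Hence every wide host and every pure bin holds a set of class 3, 6 or 7.

Give an item weight $u^2$, where $u$ is as follows.

| Class | $L_3,L_4$ | $L_1,L_2$ | $M_1,M_2$ | 3 | 6, 7 | other |
|---|---|---|---|---|---|---|
| $u$ | 6 | 4 | 3 | 2 | 1 | 0 |

A bin with an item of $L_3$ or $L_4$, or with four medium items, has weight at least 36. A pure bin has weight $9\cdot4$, $36$ or $49$. A wide host has a large item of weight 16, together with five items of class 3 or at least 20 items of class 6 or 7. Every bin of Sr therefore has weight at least 36.

The difference $u-8\cdot\text{size}$ is less than $2/3$ for items of $L_3$ and $L_4$, less than $1/3$ for medium items, and negative for all other items. Consider a collection of total size at most 1. If it contains an item of $L_3$ or $L_4$, it contains no other large or medium item. Otherwise, it contains at most two medium items. In both cases its total $u$-value is an integer below $8+2/3$, and so is at most 8. By Lemma 1, an optimal bin has weight at most 64. The ratio is at most $64/36=16/9$.

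*Case III: There is a pure bin, and every narrow host receives containers.* Now every host has a set of containers, and we apply Lemma 9. A host for $L_1$ has occupied area at least $1/4+5/16=9/16$. A host for $L_2$ has at least $81/256+1/4>9/16$, and a narrow host has at least $4/9+1/4>9/16$. Pure bins, bins with an item of $L_4$, and bins with four items of $M_2$ also have occupied area at least $9/16$. Since the total area is at most $\mathrm{Opt}(\sigma)$, the ratio is at most $16/9$. □

**Theorem 11** *Sr is $349/90$-robust.*

**Proof.** Let $u=3$ for large items, $u=1$ for items of class 5, and $u=0$ otherwise. Give an item of size $s$ the weight $\frac{18}{5}s^2+\frac{1}{90}u^2$.

Whatever the prediction, each nonempty bin of Sr contains a large item, four medium items, or a set of containers. A large item has weight at least $\frac9{10}+\frac9{90}=1$. Four medium items have weight at least $\frac{18}5\cdot\frac49>1$. A set of class 5 has weight at least $9\left(\frac1{10}+\frac1{90}\right)=1$. By Lemma 9, every other set has weight at least $\frac{18}5\cdot\frac5{18}=1$.

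Each $u$ is an integer smaller than $6s$, so Lemma 1 applies with $m=5$. An optimal bin therefore has weight at most $\frac{18}5+\frac{25}{90}=\frac{349}{90}$. □

## 7 Concluding Remarks

The robustness guarantee of Rap can be lowered from 5.89 to below 3.88 without any loss in consistency. At that consistency, no placeholder algorithm can reach robustness 2.91, regardless of its classes, its predictions or its use of randomness. No deterministic algorithm with class predictions can reach 1.96.

Our upper and lower bounds do not meet. It would be especially interesting to know whether an algorithm that uses the exact sizes of large items can be 1.78-consistent with class predictions and still match the ratio 2.0885 of [6] when the predictions fail. Theorem 6 permits this, while Theorem 7 shows that such an algorithm would have to give up placeholders.
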